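# A sharp limit to the expansion of iterated Huber-skip estimators

Claude

*Autonomous unpublished manuscript*

**Summary** Expansions of marked and weighted empirical processes imply that, in fixed dimension, all root-$n$ consistent fixed points of the Huber-skip iteration share one asymptotic representation. We determine how far this conclusion can be improved. The scale is known and the innovations are smooth and symmetric. The regressor vectors are exogenous, independent and sub-Gaussian, of dimension $d=o(n/\log^9n)$. Under a mild leverage condition, the fixed points near the true parameter disagree about a prescribed normalized coefficient by an amount of exact order $d/\sqrt n$. Hence, no expansion common to all of them can have a remainder of smaller order. The usual expansion of the coefficient extends to $d=o(\sqrt n/\log^3n)$. If instead $d/(\sqrt n\log^3n)\to\infty$, then, with probability tending to one, the same data and cut-off admit fixed points at which a zero coefficient is significantly positive and significantly negative.

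**Keywords** Fixed points; Huber-skip; Lower bounds; Many regressors; Outlier removal.

## 1 Introduction

Berenguer-Rico, Johansen & Nielsen (2019), henceforth BJN19, expand marked and weighted empirical processes uniformly in the estimation error. Their purpose is the analysis of estimators that remove outliers and refit by least squares. We give a lower bound for what such an analysis can achieve when removal and refitting are iterated. The bound concerns the estimators themselves, so it applies to expansions of any order and to any method of proof.

### 1.1 The setup

Let $y_i=x_i'\beta+\varepsilon_i$ for $i=1,\dots,n$, with $d=\dim x$ and known scale $\sigma=1$. For a cut-off $c>0$, the 1-step Huber-skip estimator maps an initial estimator $\tilde\beta$ to

$$\hat\beta=\Big\{\sum_{i=1}^n x_ix_i'1_{(|y_i-x_i'\tilde\beta|\le c)}\Big\}^{-1}\sum_{i=1}^n x_iy_i1_{(|y_i-x_i'\tilde\beta|\le c)}.\tag{1.1}$$

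The iteration stops when the observations used in the regression are exactly those with residuals of size at most $c$. Its fixed points solve

$$\sum_{i=1}^n x_i\,g(y_i-x_i'b)=0,\qquad g(e)=e1_{(|e|\le c)}.\tag{1.2}$$

Let $\mathsf f$ be the innovation density, assumed symmetric, and put $\psi=\mathsf P(|\varepsilon_i|\le c)$ and $\tau=\psi-2c\mathsf f(c)$. Suppose $d$ is fixed and the regressors are normalized as in Section 2. Under its regularity conditions, Theorem 4.4 of BJN19 applies to both sums in (1.1). It shows that every root-$n$ consistent solution satisfies

$$\sqrt n(b-\beta)=\tau^{-1}L_n+o_{\mathsf P}(1),\qquad L_n=n^{-1/2}\sum_{i=1}^n x_ig(\varepsilon_i).\tag{1.3}$$

See also Johansen & Nielsen (2013, 2016) and Jiao & Nielsen (2017). The initial estimator has disappeared from (1.3). We ask to what accuracy, and for how many regressors, this remains possible.

### 1.2 The indeterminacy of the fixed points

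An observation near the cut-off can confirm either classification. If it is retained, it pulls the fit towards itself and its residual is below $c$. If it is removed, its residual is above $c$. The number of such observations is of order $d$. Resolving them all in favour of one coefficient should move that coefficient by order $d/n$.

The difficulty is that each reclassification changes all other residuals and sets off further reclassifications. We avoid following this cascade. We minimize a criterion with slightly different cut-offs for different observations and show that the minimizer solves (1.2) *exactly*, for the common cut-off $c$. We then expand the minimizer.

Under Assumption 2.1 below, this gives a family of fixed points, each with its own explicit drift of size up to $d/\sqrt n$ added to (1.3). A matching bound holds for the diameter of the whole solution set. Under the leverage condition in Assumption 2.2, the width of this set in a direction chosen in advance is therefore of the same order as its diameter. A randomly oriented segment of that length would have a width smaller by a factor $\sqrt d$, and would be asymptotically irrelevant for a single coefficient.

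### 1.3 Related work

Jurečková & Sen (1987) obtain second-order representations for M-estimators with monotone discontinuous scores. He & Shao (2000) allow increasing dimension for convex criteria. For discontinuous scores, their normality result requires $d^3/n\to0$ up to logarithms. The score $g$ is not monotone, and this causes the indeterminacy.

The threshold $d\sim\sqrt n$ appears in Mammen (1996) for residual empirical processes and in Cattaneo, Jansson & Ma (2019) for two-step estimators. There it marks the onset of a bias in a well-defined statistic. Here drifts of both signs occur in the same sample, so no common correction removes them.

Our construction uses the gap between stability under refitting and stability under single exchanges. In clustering, this is the difference between the methods of Lloyd and Hartigan, see Telgarsky & Vattani (2010). Silva-Sánchez & Lederman (2025) and Lederman et al. (2026) show that Lloyd's fixed points proliferate under high noise and high dimension.

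Three further ideas are borrowed. The leave-one-out analysis is in the spirit of El Karoui et al. (2013). Trading a linear tilt for a shift of the noise resembles the tilt symmetry of Schulz et al. (1988). The diameter bound is a first moment argument of Kac–Rice type, as used for smooth empirical risks by Asgari, Montanari & Saeed (2025).

### 1.4 Outline

Section 2 gives the assumptions and Section 3 constructs the fixed points. Section 4 has the main results and Section 5 concludes. Appendix A contains auxiliary results, and Appendix B proves the two main estimates.

## 2 The model and the set of solutions

The regressors may form a triangular array and $d$ may depend on $n$. The cut-off $c$ is fixed. We write $|\cdot|$ for the Euclidean norm.

**Assumption 2.1.** *Suppose*

*(i) innovations: the $\varepsilon_i$ are i.i.d. with a symmetric density $\mathsf f$ that has two bounded derivatives and is positive on $[-c,c]$, and $\tau>0$;*

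*(ii) regressors: $x_1,\dots,x_n$ are independent of each other and of the innovations, $n^{-1}\sum_i\mathsf Ex_ix_i'=I_d$, and, for a constant $K$, $\mathsf E\exp\{(x_i'v)^2/K^2\}\le2$ for all $i$ and all unit vectors $v$;*

*(iii) dimension: $d\log^9n/n\to0$.*

The regressors need not be centred or identically distributed. The condition $\tau>0$ holds if $\mathsf f$ is strictly decreasing on $[0,c]$. For normal innovations and fixed $d$, the assumptions of BJN19 hold with the weights arising in (1.1).

Equation (1.2) can have remote solutions that fit only a few observations. We exclude these. Fix a sufficiently small $r_0>0$, depending only on $\mathsf f,c,K$, and let

$$\mathcal S_n=\{b:\ |b-\beta|\le r_0\text{ and }b\text{ solves }(1.2)\}.$$

For a deterministic unit vector $v$, which may depend on $n$, define the normalized width and diameter

$$W_n(v)=\sqrt n\sup_{b_1,b_2\in\mathcal S_n}v'(b_1-b_2),\qquad D_n=\sqrt n\sup_{b_1,b_2\in\mathcal S_n}|b_1-b_2|.$$

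Both are zero if $\mathcal S_n$ is empty. The lower bound is expressed through

$$\gamma=\frac{c^2\mathsf f(c)}{\tau\psi},\qquad \Lambda_n(v)=n^{-1}\sum_{i=1}^n\mathsf E|x_i|^2|x_i'v|.$$

Assumption 2.1 implies $\Lambda_n(v)=O(d)$. The next condition says that the observations carrying information about $v'\beta$ do not have negligible leverage.

**Assumption 2.2.** $\liminf_n\Lambda_n(v)/d>0$.

**Example 2.1.** (a) For fixed $d$, Assumption 2.2 holds for every $v$, since $\Lambda_n(v)\ge n^{-1}\sum_i\mathsf E|x_i'v|^3\ge1$. Bounded deterministic regressors, such as orthonormalized trends, are covered.

(b) If $\max_i\mathsf E(|x_i|^2/d-1)^2\to0$, then $\Lambda_n(v)/d=n^{-1}\sum_i\mathsf E|x_i'v|+o(1)$. This is bounded away from zero for every $v$, by Hölder's inequality. An example is a fixed number of deterministic terms together with a growing number of independent, standardized, sub-Gaussian controls.

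## 3 A technique for constructing fixed points

For individual cut-offs $c_j\in(0,\infty]$, consider

$$Q(b)=\frac12\sum_{j=1}^n\min\{(y_j-x_j'b)^2,c_j^2\}.\tag{3.1}$$

A minimizer of $Q$ keeps its residuals away from their cut-offs. The cut-offs can therefore be moved without changing the classification.

**Lemma 3.1.** *Let $\hat b$ have residuals $e_j=y_j-x_j'\hat b$, and put $S=\{j:|e_j|\le c_j\}$. Suppose $\sum_Sx_jx_j'\le\lambda I_d$ and $k_j=|x_j|^2/\lambda\le1$. Suppose $\hat b$ minimizes $Q$ over the ball with centre $\hat b$ and radius $2c\max_j|x_j|/\lambda$. Finally, suppose each $j$ satisfies one of*

$$c_j=c;\qquad c_j=\infty\text{ and }|e_j|\le c;\qquad c^2/(1+k_j)<c_j^2\le c^2(1+k_j).$$

*Then $\hat b$ solves (1.2).*

*Proof.* The quadratic $Q_S(b)=\frac12\sum_S(y_j-x_j'b)^2+\frac12\sum_{S^c}c_j^2$ majorizes $Q$ and equals it at $\hat b$. Thus $\sum_Sx_je_j=0$ and $Q_S(\hat b+\Delta)\le Q(\hat b)+\lambda|\Delta|^2/2$. It remains to show that $S=\{j:|e_j|\le c\}$. Only indices of the third kind need attention.

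If $j\in S$, remove it from $S$ and take $\Delta=-e_jx_j/\lambda$. Minimality gives
$$0\le k_je_j^2-(1+k_j)^2e_j^2+c_j^2.$$
Hence $e_j^2\le c_j^2/(1+k_j)\le c^2$.

If $j\notin S$ and $|e_j|\le c$, add it to $S$ and take $\Delta=e_jx_j/(\lambda+|x_j|^2)$. Minimality gives $0\le e_j^2/(1+k_j)-c_j^2$. Hence $e_j^2>c^2$, a contradiction. □

A *steering function* is a measurable map $s:\mathbb R^d\to[-\bar s,\bar s]$, which may depend on $n$, where $\bar s<1$ is fixed. Given $s$, define

$$\delta_j=s(x_j)\min\Big\{\frac{c|x_j|^2}{2\psi n},\frac c8\Big\},\qquad 
c_j=\begin{cases}\infty&\text{if }|\varepsilon_j|\le c/2,\\ c+\delta_j\operatorname{sign}\varepsilon_j&\text{otherwise.}\end{cases}\tag{3.2}$$

This shifts the acceptance window of observation $j$ by $\delta_j$ and forces central observations to be retained. Let $\hat\beta_s$ be the lexicographically smallest minimizer of (3.1) over $|b-\beta|\le r_0$. The construction uses the innovations, which is legitimate because its role is to exhibit elements of $\mathcal S_n$.

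## 4 Expansions and lower bounds

### 4.1 A family of expansions

Define the drift vector

$$B_n(s)=n^{-1}\sum_{i=1}^n\mathsf E\{s(x_i)|x_i|^2x_i\}.$$

**Theorem 4.1.** *Suppose Assumption 2.1 holds and let $s$ be a steering function. Then $\mathsf P(\hat\beta_s\notin\mathcal S_n)=O(n^{-A})$ for every $A>0$. For every sequence of unit vectors $v$,*

$$\mathsf E\sqrt n\,v'(\hat\beta_s-\beta)=\frac{\gamma v'B_n(s)}{\sqrt n}+o\Big(\frac d{\sqrt n}\Big),\tag{4.1}$$

$$\sqrt n\,v'(\hat\beta_s-\beta)=\frac{v'L_n}{\tau}+\frac{\gamma v'B_n(s)}{\sqrt n}+o_{\mathsf P}\Big(1+\frac d{\sqrt n}\Big)+O_{\mathsf P}\Big\{\Big(\frac{d\log^3n}{\sqrt n}\Big)^{1/2}\Big\}.\tag{4.2}$$

The next result shows that no two solutions differ by a larger order than these drifts.

**Theorem 4.2.** *Suppose Assumption 2.1 holds. Then $\mathsf ED_n^2=O(d^2/n)$.*

### 4.2 The best possible remainder

**Theorem 4.3.** *Suppose Assumption 2.1 holds. Then*

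$$\mathsf EW_n(v)\ge\{2\gamma\Lambda_n(v)-o(d)\}/\sqrt n,\qquad W_n(v)=O_{\mathsf P}(d/\sqrt n).$$

*Suppose Assumption 2.2 also holds. Then there is an $a>0$ such that, for any random variables $A_n$,*

$$\liminf_{n\to\infty}\mathsf P\Big\{\sup_{b\in\mathcal S_n}|\sqrt n\,v'(b-\beta)-A_n|\ge a\,d/\sqrt n\Big\}\ge a.\tag{4.3}$$

*Moreover, $W_n(v)\to0$ in probability if and only if $d=o(\sqrt n)$.*

*Proof.* Apply (4.1) with $s(x)=\pm\bar s\operatorname{sign}(x'v)$, for which $v'B_n(s)=\pm\bar s\Lambda_n(v)$. Both estimators lie within $r_0$ of $\beta$, so the event that one of them is not a solution is negligible. Subtracting and letting $\bar s\uparrow1$ gives the bound on the mean. The upper bound follows from $W_n(v)\le D_n$ and Theorem 4.2.

Under Assumption 2.2, the Paley–Zygmund inequality shows that

$$\mathsf P\{W_n(v)\ge\mathsf EW_n(v)/2\}\ge\{\mathsf EW_n(v)\}^2/(4\mathsf ED_n^2)$$

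is bounded away from zero. The supremum in (4.3) is at least $W_n(v)/2$, which gives (4.3). The last claim follows from the two bounds on $W_n(v)$. □

**Remark 4.1.** The variable $A_n$ may depend on the data, the innovations and the true parameter in any way. For fixed $d$, which is the setting of BJN19, it follows that no additional terms in (1.3) can reduce the remainder to $o_{\mathsf P}(n^{-1/2})$ for all fixed points.

### 4.3 The two sides of the threshold

**Corollary 4.1.** *Suppose Assumption 2.1 holds and $d\log^3n/\sqrt n\to0$. Then*

$$\sup_{b\in\mathcal S_n}|\sqrt n\,v'(b-\beta)-v'L_n/\tau|=o_{\mathsf P}(1).$$

*Proof.* Combine (4.2) for $s=0$ with Theorem 4.2. □

**Corollary 4.2.** *Suppose Assumptions 2.1, 2.2 hold and $d/(\sqrt n\log^3n)\to\infty$. For each fixed $\theta\in(-1,1)$ there is a random vector $b_\theta$, which belongs to $\mathcal S_n$ with probability tending to one, such that*

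$$n\,v'(b_\theta-\beta)/\{\gamma\Lambda_n(v)\}\to\theta\quad\text{in probability.}$$

*In particular, the supremum and infimum of $\sqrt n\,v'(b-\beta)$ over $\mathcal S_n$ tend in probability to $+\infty$ and $-\infty$.*

*Proof.* Use (4.2) with $s(x)=\theta\operatorname{sign}(x'v)$, noting that $v'L_n=O_{\mathsf P}(1)$. □

**Remark 4.2.** With probability tending to one, these solutions retain all observations with $|\varepsilon_j|\le c/2$, and their retained residuals are bounded by $c$. The reported least squares standard errors are then $O_{\mathsf P}(n^{-1/2})$, so the $t$-statistics diverge as well.

**Remark 4.3.** BJN19 allow normalized estimation errors of length $n^{1/4-\eta}$. With $d$ regressors, the natural length is $\sqrt d$, so this radius corresponds to $d\le n^{1/2-2\eta}$. Corollary 4.1 shows that (1.3) survives, coefficient by coefficient, throughout that range. Corollary 4.2 shows that the exponent cannot be raised.

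**Example 4.1.** Let the innovations be standard normal, $x_i\sim\mathsf N(0,I_d)$ and $c=1.96$, so that $\gamma\approx0.33$. For a unit vector $w$ and $s(x)=\theta\operatorname{sign}(x'w)$, we get $B_n(s)=\theta(2/\pi)^{1/2}(d+1)w$. In the regime of Corollary 4.2, the normalized error of a coefficient can be placed anywhere between approximately $\pm0.26\,d/\sqrt n$, up to $o_{\mathsf P}(d/\sqrt n)$. Taking $w=k^{-1/2}(\pm1,\dots,\pm1,0,\dots,0)'$ gives one fixed point at which $k$ zero coefficients are all significant with prescribed signs, for any fixed $k$.

## 5 Concluding remarks

Under Assumptions 2.1 and 2.2, equation (1.2) determines a normalized coefficient to within $d/\sqrt n$ and no better. This holds for a fixed conventional cut-off and without any contamination of the data. Once $d$ is of order $\sqrt n$, a theory for iterated outlier removal must specify how the fixed point is selected.

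The results do not say which fixed point is reached from a particular start, such as least squares. The lower bound is proved for known scale and exogenous regressors. That suffices to limit any theory which includes this case, but the upper bounds are not claimed for autoregressions or estimated scale. The threshold in Theorem 4.3 is exact, whereas the two corollaries leave a logarithmic window around $\sqrt n$.

## A Auxiliary results

Throughout, Assumption 2.1 holds and $n$ is large. By equivariance we take $\beta=0$. Put

$$h=(d+\log n)/n,\qquad\kappa=h^{1/2}\log^{3/2}n.$$

Assumption 2.1(iii) gives $\kappa\to0$ and $\kappa^3=o(d/n)$.

A statement holds *with overwhelming probability* (w.o.p.) if, for each $A$, it fails with probability $O(n^{-A})$. Its constants may depend on $A$. All such statements are uniform in the index $i$ and in the tilt $\mu$ introduced below.

The variables whose moments we compute are bounded by polynomials in $n$ and $\max_j|x_j|$. Exceptional events therefore contribute less than any prescribed negative power of $n$. By Markov's inequality, the same is true w.o.p. for expectations conditional on $X=(x_1,\dots,x_n)$.

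Let $\eta_j$ be i.i.d. Bernoulli($p$) variables independent of $X$. The sub-Gaussian and Bernstein inequalities, applied on a net of the unit sphere, give w.o.p.

$$\max_j|x_j|^2\le Cnh,\qquad\Big\|\sum_j\eta_jx_jx_j'-pnI_d\Big\|\le Cn\sqrt h.\tag{A.1}$$

In particular, $\max_j|\delta_j|\le Ch$ w.o.p. We also use $\mathsf E|x_j|^4\le Cd^2$.

### A.1 A local quadratic approximation

Write $Q(b)=\sum_j\ell_j(x_j'b)$, where

$$\ell_j(u)=\tfrac12\min\{(\varepsilon_j-u)^2,c_j^2\},\qquad g_j(u)=(\varepsilon_j-u)1_{(|\varepsilon_j-u|\le c_j)},$$

so that $\ell_j'=-g_j$ almost everywhere. Define

$$\Psi(b)=\sum_jx_jg_j(x_j'b),\qquad\mathcal R(b,\Delta)=Q(b+\Delta)-Q(b)+\Psi(b)'\Delta-\tau n|\Delta|^2/2.$$

The subscript $(i)$ means that observation $i$ is omitted. The superscript $0$ refers to the criterion with all $c_j=c$.

**Lemma A.1.** *Let $|b|\le1$, $0<r\le1$, $t\ge0$ and $\omega=(d+t)/(nr)$. With probability at least $1-Ce^{-t}$,*

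$$\sup_{|\Delta|\le r}|\mathcal R(b,\Delta)|\le Cnr^2(|b|+r+h+\omega^{1/2}+\omega),\qquad|\Psi(0)|\le C\{n(d+t)\}^{1/2}.$$

*The same holds for $Q_{(i)}$ and $Q^0$. The constant depends only on $\mathsf f,c,K$.*

*Proof.* 1. *The mean score.* For $|u|\le c/4$, observation $j$ is retained when $-c+\delta_j\le\varepsilon_j-u\le c+\delta_j$. Thus $\mathsf E\{g_j(u)|x_j\}=m(u,\delta_j)$, where

$$m(u,\delta)=\int_{-c+\delta}^{c+\delta}e\,\mathsf f(e+u)\,de.$$

Smoothness and symmetry of $\mathsf f$ give

$$\partial_um(u,\delta)=-\tau+O(|u|+|\delta|),\qquad m(u,0)=-\tau u+O(|u|^3).\tag{A.2}$$

For all $u_1,u_2$,

$$|g_j(u_1)-g_j(u_2)|\le|u_1-u_2|+2c1_B,\tag{A.3}$$

where $B$ is the event that one of $\varepsilon_j\pm c_j$ lies between $u_1$ and $u_2$. Since $\mathsf P(B|x_j)\le C|u_1-u_2|$, the conditional mean of $g_j(u)$ is Lipschitz. Its derivative is therefore $-\tau+O(|u|+|\delta_j|)$ on the whole line.

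2. *The mean remainder.* We have $\mathcal R(b,\Delta)=\sum_j\zeta_j(\Delta)-\tau n|\Delta|^2/2$, where

$$\zeta_j(\Delta)=\int_0^{x_j'\Delta}\{g_j(x_j'b)-g_j(x_j'b+u)\}\,du.\tag{A.4}$$

Item 1 and the moment bounds give $|\mathsf E\mathcal R(b,\Delta)|\le Cnr^2(|b|+r+h)$. Omitting one observation changes this by $O(r^2)$, which is absorbed.

3. *Chaining.* Let $|\Delta_1|,|\Delta_2|\le r$ and $Y=|x_j'\Delta_1|+|x_j'\Delta_2|$. By (A.3),

$$|\zeta_j(\Delta_1)-\zeta_j(\Delta_2)|\le|x_j'(\Delta_1-\Delta_2)|(Y+2c1_{B^*}),\qquad\mathsf P(B^*|x_j)\le CY,$$

for some event $B^*$. For $k\ge2$, the $k$th moment of this bound is at most $C^kk!\,r|\Delta_1-\Delta_2|^k$. By Bernstein's inequality, the centred sum of these increments exceeds $C|\Delta_1-\Delta_2|\{(nrz)^{1/2}+z\}$ in absolute value with probability at most $2e^{-z}$.

Apply this to the links between successive $2^{-k}r$-nets of the ball. These nets have at most $(3\cdot2^k)^d$ points, so we can take $z=C(k+1)(d+t)$. Summing over $k$ bounds the centred supremum by $Cnr^2(\omega^{1/2}+\omega)$.

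4. *The score at zero.* For a unit vector $w$, the variable $w'\Psi(0)$ is a sum of independent sub-Gaussian terms and has mean $O(d)$. A union bound over a net of the sphere completes the proof. □

### A.2 Tilted minimizers

For $z\in\mathbb R^d$, let $\hat b(z)$ be the lexicographically smallest minimizer of $Q(b)-z'b$ over $|b|\le r_0$. Thus $\hat\beta_s=\hat b(0)$. Define $\hat b_{(i)}(z)$ in the same way.

**Lemma A.2.** *Let $\epsilon_n=\log^{-1/9}n$. W.o.p., for all $|z_1|,|z_2|\le2n\sqrt h$, we have $|\hat b(z_1)|\le C\sqrt h$ and*

$$\Big|\hat b(z_2)-\hat b(z_1)-\frac{z_2-z_1}{\tau n}\Big|\le\epsilon_n\Big(\frac{|z_2-z_1|}n+h\log^2n\Big).$$

*The same holds for $\hat b_{(i)}$.*

*Proof.* 1. *Size.* Use Lemma A.1 with $b=0$, $t=C\log n$ and dyadic $r\ge\sqrt h$. If $r_0$ is small, then w.o.p.

$$Q(\Delta)-Q(0)\ge\tau n|\Delta|^2/4-Cn\sqrt h|\Delta|\qquad\text{for }\sqrt h\le|\Delta|\le r_0.$$

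This gives the first claim.

2. *A uniform approximation.* Put $b_k=\hat b(z_k)$, $\Delta_*=(z_2-z_1)/(\tau n)$ and

$$\rho=|b_2-b_1|+|\Delta_*|+h\log^2n.$$

Then $\rho\le C\sqrt h$. Apply Lemma A.1 with $t=Cnh\log n$ at all points of an $n^{-10}$-net of the unit ball and all dyadic radii above $h\log^2n$. By (A.1), $Q$ has Lipschitz constant $O(n^2)$ on bounded sets, so we may replace $b_1$ by its nearest net point. With $\epsilon=\log^{-1/2}n$, there is thus a vector $w$ such that, for $|\Delta|\le\rho$,

$$Q(b_1+\Delta)-Q(b_1)-z_1'\Delta=\tau n|\Delta|^2/2-w'\Delta+O(\epsilon n\rho^2).$$

3. *Comparison.* The left side is non-negative. Taking $\Delta=\epsilon^{1/2}\rho w/|w|$ shows that $|w|\le C\epsilon^{1/2}n\rho$. Up to a constant, the criterion tilted by $z_2$ therefore equals

$$\tau n|\Delta-\Delta_*|^2/2+O(\epsilon^{1/2}n\rho^2).$$

Comparing its values at $b_2-b_1$ and $\Delta_*$ gives $|b_2-b_1-\Delta_*|\le C\epsilon^{1/4}\rho$. In turn, $\rho\le C(|\Delta_*|+h\log^2n)$, and the claim follows. □

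### A.3 The response to one observation

Fix $i$, a unit vector $v$ and a number $|\mu|\le n\sqrt h$. Define

$$U(t)=x_i'\hat b_{(i)}(\mu v+tx_i),\qquad U_0=U(0).$$

This function does not involve $\varepsilon_i$. Adding the optimality inequalities for two values of $t$ shows that it is non-decreasing. The next lemma shows that it varies little and that its mean is almost affine.

**Lemma A.3.** *W.o.p., for all $|t|\le2c$,*

*(a) $|U_0|\le\kappa/2$ and $|U(t)-U_0|\le\kappa^2$;*

*(b) $|\mathsf E\{U(t)+U(-t)-2U_0\,|\,X\}|\le C\kappa^3$.*

*Proof.* 1. *A Gaussian component.* Given $A$, put $\varsigma^2=c^2/(8A\log n)$. Let $\phi_n$ be the $\mathsf N(0,\varsigma^2)$ density conditioned to $[-c/2,c/2]$. Then $\mathsf f\ge\alpha\phi_n$ with $\alpha=\varsigma/C$.

Generate the innovations with $j\ne i$ as follows. Include each index in a set $\mathcal I$ independently with probability $\alpha$. Draw $\varepsilon_j$ from $\phi_n$ if $j\in\mathcal I$, and from $(\mathsf f-\alpha\phi_n)/(1-\alpha)$ otherwise.

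For $j\in\mathcal I$ we have $c_j=\infty$. Up to a term that is constant in $b$, it follows that

$$Q_{(i)}(b)=Q^\circ(b)-G'b,\qquad G=\sum_{\mathcal I}x_j\varepsilon_j,$$

where $Q^\circ$ does not involve the innovations in $\mathcal I$. Let $\mathcal G$ be generated by $X$, $\mathcal I$ and the innovations outside $\mathcal I\cup\{i\}$.

The innovations in $\mathcal I$ can be coupled to untruncated normal variables, with agreement except on an event of probability $2n^{1-A}$. We may therefore take $G$ to be $\mathsf N(0,V)$ given $\mathcal G$, where $V=\varsigma^2\sum_{\mathcal I}x_jx_j'$. By (A.1), w.o.p.

$$V\ge nI_d/(C\log^{3/2}n)\ge2nhI_d.$$

Let $b[G]$ be the lexicographically smallest minimizer of $Q^\circ(b)-(\mu v+G)'b$ over $|b|\le r_0$. Then $U(t)=x_i'b[G+tx_i]$. Neither $V$ nor the map $b[\cdot]$ involves $x_i$.

2. *Proof of (a).* Split $G=G_1+G_2$ into conditionally independent normal vectors with $G_2\sim\mathsf N(0,nhI_d)$, independently of $x_i$. W.o.p. $|G_2|\le Cnh$. Lemma A.2, with tilts $\mu v$ and $\mu v-G_2$, gives

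$$|b[G]|\le C\sqrt h,\qquad|b[G_1+G_2]-b[G_1]|\le Ch\log^2n.$$

These vectors are independent of $x_i$. Hence, w.o.p., $|U_0|\le C(h\log n)^{1/2}$ and

$$|x_i'(b[G_1+G_2]-b[G_1])|\le Ch\log^{5/2}n.\tag{A.5}$$

Now replace $G_2$ by $G_2+tx_i$. Given $\mathcal G$ and $G_1$, the likelihood ratio has second moment $\exp\{t^2|x_i|^2/(nh)\}$, which is bounded w.o.p. By the Cauchy–Schwarz inequality, (A.5) still holds w.o.p. after the replacement. Use this for $t=\pm2c$, subtract (A.5), and use monotonicity of $U$.

3. *Proof of (b).* Let $\pi(t)$ be the expectation, given $\mathcal G$, of $U(t)$ clipped to $[-\kappa,\kappa]$. Differentiating the normal density twice gives

$$|\pi''(t)|\le C\kappa\,x_i'V^{-1}x_i\le C\kappa h\log^{3/2}n\le C\kappa^3$$

w.o.p. By (a), the clipping is inactive w.o.p. Taking expectations given $X$ proves (b). □

Let $\mathcal E(\mu)$ and $\mathcal E_{(i)}(\mu)$ be the minimal values of the two criteria with tilt $\mu v$. Put $u_i=x_i'\hat b(\mu v)$.

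**Lemma A.4.** *W.o.p.,*

*(a) $|u_i|\le\kappa$ and $\mathcal E(\mu)-\mathcal E_{(i)}(\mu)=\ell_i(U_0)+O(\kappa^2)$;*

*(b) $\mathsf E\{g_i(u_i)+\tau u_i\,|\,X\}=2c\mathsf f(c)\delta_i+O(\kappa^3)$.*

*Proof.* Work on the event that Lemma A.3(a) holds and $|\delta_i|\le\kappa^2$. This event does not involve $\varepsilon_i$, and we treat $y=\varepsilon_i$ as a variable. Define

$$q(b)=Q_{(i)}(b)-\mu v'b-\mathcal E_{(i)}(\mu)\ge0,\qquad M(y)=\min_{|b|\le r_0}\{q(b)+\tfrac12(y-x_i'b)^2\}.$$

Let $u(y)$ be the value of $x_i'b$ at any minimizer. Then

$$\mathcal E(\mu)-\mathcal E_{(i)}(\mu)=\min\{M(y),c_i^2/2\}.$$

If $M(y)<c_i^2/2$, the observation is retained, so $u_i=u(y)$ and $g_i(u_i)=y-u(y)$. If $M(y)>c_i^2/2$, the full criterion has the same minimizers as $q$, so $u_i=U_0$ and $g_i(u_i)=0$.

1. *Comparison with a linear tilt.* For $|y|\le3c/2$,

$$U(y-\kappa)\le u(y)\le U(y+\kappa).\tag{A.6}$$

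To see this, write $u=u(y)$ and $\bar u=U(y+\kappa)$. Adding their optimality inequalities gives

$$(u-\bar u)\{(u+\bar u)/2+\kappa\}\le0.$$

This excludes $u>\bar u$, because $\bar u\ge-\kappa$. The other bound is symmetric.

By (A.6) and monotonicity of $U$,

$$|u(y)-U_0|\le\kappa^2,\qquad\int_{-3c/2}^{3c/2}|u(y)-U(y)|\,dy\le4\kappa^3.\tag{A.7}$$

The function $M$ is locally Lipschitz, with $M'(y)=y-u(y)$ almost everywhere and $M(U_0)=0$. Thus, for $|y|\le3c/2$,

$$M(y)=\tfrac12(y-U_0)^2-J(y)+O(\kappa^3),\qquad J(y)=\int_0^y\{U(t)-U_0\}\,dt=O(\kappa^2).\tag{A.8}$$

2. *Large innovations are removed.* Optimality for $t=\pm2c$ gives $q(b)\ge2c(|x_i'b|-\kappa)$. For $|y|\ge3c/2$, it follows that $M(y)\ge9c^2/8-2c\kappa>c_i^2/2$. Together with (A.7) and (A.8), this proves (a).

3. *The acceptance interval.* The function $M$ is strictly monotone on each of $[-3c/2,-c/2]$ and $[c/2,3c/2]$. Apart from endpoints, the observation is therefore retained exactly on an interval $(y_-,y_+)$, where $M(y_\pm)=(c\pm\delta_i)^2/2$. Solving (A.8) gives

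$$y_\pm=U_0\pm c+\delta_i\pm J(\pm c)/c+O(\kappa^3).$$

4. *Integration over $y$.* Using (A.2) and $\mathsf f(c)=\mathsf f(-c)$, we find

$$\int_{y_-}^{y_+}(y-U_0)\mathsf f(y)\,dy=-\tau U_0+2c\mathsf f(c)\delta_i+\mathsf f(c)\int_{-c}^c\{U(y)-U_0\}\,dy+O(\kappa^3).$$

By (A.7),

$$\int_{y_-}^{y_+}\{u(y)-U_0\}\mathsf f(y)\,dy=\int_{-c}^c\{U(y)-U_0\}\mathsf f(y)\,dy+O(\kappa^3).$$

The integral of $g_i(u_i)$ against $\mathsf f$ is the first expression minus the second. The integral of $u_i$ is $U_0$ plus the second. Hence, the integral of $g_i(u_i)+\tau u_i$ equals

$$2c\mathsf f(c)\delta_i+\int_{-c}^c\{U(y)-U_0\}\{\mathsf f(c)-(1-\tau)\mathsf f(y)\}\,dy+O(\kappa^3).$$

The weight in the last integral is even. By Lemma A.3(b), the expectation of that integral given $X$ is $O(\kappa^3)$. □

## B Proofs of the main results

*Proof of Theorem 4.1.* 1. *The minimizer is a solution.* Take $\mu=0$. By Lemmas A.2 and A.4, w.o.p.

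$$|\hat b(0)|\le C\sqrt h,\qquad\max_j|x_j'\hat b(0)|\le\kappa.\tag{B.1}$$

Every retained observation then has $|\varepsilon_j|\le c+2\kappa$. By (A.1), we can take $\lambda=n\psi\{1+o(1)\}$ in Lemma 3.1. The ball required there lies inside $|b|\le r_0$.

If $c_j=\infty$, the residual is at most $c/2+\kappa<c$ in size. Otherwise,

$$|c_j/c-1|\le\{\bar s+o(1)\}k_j/2,\qquad k_j\le Ch.$$

Since $\bar s<1$, the conditions of Lemma 3.1 hold. Thus $\hat\beta_s\in\mathcal S_n$ w.o.p.

2. *The mean.* Let $|\mu|\le n\sqrt h$. W.o.p. $\hat b(\mu v)$ is interior. As in Lemma 3.1, it also minimizes a quadratic majorant, so that

$$\sum_ix_ig_i(u_i)=-\mu v.$$

Put $\hat\Sigma=n^{-1}\sum_ix_ix_i'$ and $\tilde a_i=x_i'\hat\Sigma^{-1}v$, working on the event $\|\hat\Sigma-I_d\|\le C\sqrt h$. Since $\sum_i\tilde a_iu_i=nv'\hat b(\mu v)$,

$$\tau n\,v'\hat b(\mu v)=\mu v'\hat\Sigma^{-1}v+\sum_i\tilde a_i\{g_i(u_i)+\tau u_i\}.$$

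Take expectations given $X$ and apply Lemma A.4(b), noting that $\sum_i|\tilde a_i|\le Cn$. By the Cauchy–Schwarz inequality, replacing $\tilde a_i$ by $x_i'v$ in $\sum_i\tilde a_i\delta_i$ costs $O(nh^{3/2})$. The truncation in (3.2) is inactive w.o.p. Therefore,

$$\mathsf Ev'\hat b(\mu v)=\gamma v'B_n(s)/n+O(|\mu|/n+\kappa^3).\tag{B.2}$$

For $\mu=0$, this proves (4.1).

3. *A variance bound.* Define

$$Z=\mathcal E(0)-\mathcal E(\mu)-\frac{\mu}{\tau n}\sum_jx_j'v\,g(\varepsilon_j),$$

and let $Z_{(i)}$ be its version without observation $i$. The Efron–Stein inequality for the independent pairs $(x_j,\varepsilon_j)$ gives $\mathsf{Var}Z\le\sum_i\mathsf E(Z-Z_{(i)})^2$, see Boucheron, Lugosi & Massart (2013, Theorem 3.1).

Write $b^\mu=\hat b_{(i)}(\mu v)$. By Lemma A.4(a), w.o.p.

$$Z-Z_{(i)}=\int_{x_i'b^0}^{x_i'b^\mu}g_i(u)\,du-\frac{\mu}{\tau n}x_i'v\,g(\varepsilon_i)+O(\kappa^2).$$

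Both limits of integration lie in $[-\kappa,\kappa]$. On this interval, $g_i(u)=g(\varepsilon_i)+O(\kappa+1_{B_i})$, where $B_i=\{||\varepsilon_i|-c|\le2\kappa\}$ has probability $O(\kappa)$.

The vector $b^\mu-b^0$ is independent of $(x_i,\varepsilon_i)$. By Lemma A.2, it differs from $\mu v/(\tau n)$ by at most $\epsilon_n(|\mu|/n+\kappa^2)$ w.o.p. Consequently,

$$\mathsf{Var}Z\le Cn\kappa^4+C(\epsilon_n^2+\kappa)\mu^2/n.\tag{B.3}$$

4. *From minimal values to minimizers.* The function $t\mapsto v'\hat b(tv)$ is non-decreasing, and

$$\mathcal E(0)-\mathcal E(\mu)=\int_0^\mu v'\hat b(tv)\,dt.$$

Thus $\sqrt n\,v'\hat b(0)$ lies between the values of $\sqrt n\{\mathcal E(0)-\mathcal E(\mu)\}/\mu$ at $\mu=\pm n^{3/4}\kappa$. These tilts satisfy $|\mu|\le n\sqrt h$. Since $\mathsf Eg(\varepsilon_j)=0$, (B.2) and (B.3) show that each value equals

$$v'L_n/\tau+\gamma v'B_n(s)/\sqrt n+O(\sqrt n\kappa^3)+O_{\mathsf P}(n^{1/4}\kappa)+o_{\mathsf P}(1).$$

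Inserting the definition of $\kappa$ gives (4.2). □

*Proof of Theorem 4.2.* Fix $0\le t\le3\log n$. We show that, for a constant $\Gamma$,

$$\mathsf P\{\operatorname{diam}\mathcal S_n>2\Gamma(d+t)/n\}\le Ce^{-t}.\tag{B.4}$$

Since the diameter is at most $2r_0$, integration of (B.4) proves the theorem. We work on the event $\sum_jx_jx_j'\le2nI_d$.

1. *Regular points.* Call $b$ *$(\epsilon,\Gamma)$-regular* if

$$\sup_{|\Delta|\le r}|\mathcal R^0(b,\Delta)|\le\epsilon nr^2\qquad\text{for all dyadic }r\in[\Gamma(d+t)/n,\,8r_0].$$

Put $\epsilon_0=\tau^2/256$. Apply Lemma A.1 with $\omega$ equal to a small constant, and sum over $r$. For small $r_0$, all large $\Gamma$ and each fixed $|b|\le r_0$, this gives

$$\mathsf P\{b\text{ is not }(\epsilon_0/2,\Gamma)\text{-regular}\}\le Ce^{-\Gamma(d+t)/C}.\tag{B.5}$$

2. *Solutions near a regular point.* Let $|b|\le r_0$ be $(\epsilon_0,\Gamma)$-regular. Suppose $b+\Delta\in\mathcal S_n$ with $|\Delta|\ge\Gamma(d+t)/n$. The quadratic majorant at a solution has zero gradient, so

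$$Q^0(b+\Delta+z)-Q^0(b+\Delta)\le n|z|^2.$$

Take $z=\tau\Delta/2$ and a dyadic $r\in[2|\Delta|,4|\Delta|)$. By regularity, the left side is at least

$$\tau^2n|\Delta|^2/2-|\Psi^0(b)||\Delta|/2-32\epsilon_0n|\Delta|^2.$$

It follows that

$$|\Delta|\le4|\Psi^0(b)|/(\tau^2n).\tag{B.6}$$

Use this first with $b=0$ and a fixed large $\Gamma$. By Lemma A.1, all solutions have norm at most $r_1=C\{(d+t)/n\}^{1/2}$, except with probability $Ce^{-t}$. We keep $r_1$ fixed and will enlarge $\Gamma$ below.

By (B.6), a regular solution has no other solution at distance $\Gamma(d+t)/n$ or more. It therefore suffices to find one regular solution.

3. *Decoupling regularity from the estimating equation.* Write $\mathsf f$ as a mixture in which the uniform density on $[-c/4,c/4]$ has a small constant weight $\alpha\le\epsilon_0/40$. Let $\mathcal I$ index the innovations drawn from that component. By (A.1), w.o.p.

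$$\alpha nI_d/2\le\sum_{\mathcal I}x_jx_j'\le2\alpha nI_d.$$

Form $Q^*$ from $Q^0$ by redrawing the innovations in $\mathcal I$ independently from the uniform component. Then $Q^*$ has the law of $Q^0$.

Suppose $\max_j|x_j'b|\le c/4$. For $j\in\mathcal I$, the residual at $b$ is at most $c/2$ in size. By (A.3) and (A.4), $|\zeta_j(\Delta)|\le5(x_j'\Delta)^2$ for both draws. The two remainders thus differ by at most $20\alpha n|\Delta|^2$. Hence, such a $b$ is $(\epsilon_0,\Gamma)$-regular for $Q^0$ whenever it is $(\epsilon_0/2,\Gamma)$-regular for $Q^*$.

Let $\mathcal D$ be the set of $|b|\le r_1$ with $\max_j|x_j'b|\le c/4$ that are not $(\epsilon_0/2,\Gamma)$-regular for $Q^*$. By (B.5) and Fubini's theorem,

$$\mathsf E\operatorname{vol}(\mathcal D)\le(Cr_1/\sqrt d)^d\,Ce^{-\Gamma(d+t)/C}.$$

4. *There is no solution in $\mathcal D$.* Condition on $X$, $\mathcal I$ and the innovations defining $Q^*$. This fixes $\mathcal D$. On $\mathcal D$ we have $\Psi^0(b)=G-H(b)$, where

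$$G=\sum_{\mathcal I}x_j\varepsilon_j,\qquad H(b)=\sum_{\mathcal I}x_jx_j'b-\sum_{j\notin\mathcal I}x_jg(\varepsilon_j-x_j'b).$$

The map $H$ is fixed by the conditioning. It is affine on each of finitely many polyhedral cells, with derivative between $0$ and $2nI_d$. Therefore, $\operatorname{vol}\{H(\mathcal D)\}\le(2n)^d\operatorname{vol}(\mathcal D)$.

We now use Theorem 1.1 of Rudelson & Vershynin (2015). It states that if a vector has independent coordinates with densities bounded by $K_0$, then its orthogonal projection onto any $d$-dimensional subspace has density bounded by $(CK_0)^d$. The conditional density of $G$ is consequently at most

$$C^d\det\Big(\sum_{\mathcal I}x_jx_j'\Big)^{-1/2}\le(C/\sqrt n)^d.$$

A solution in $\mathcal D$ requires $G\in H(\mathcal D)$. Apart from the exceptional events for the regressors, this has probability at most

$$(C/\sqrt n)^d(2n)^d\,\mathsf E\operatorname{vol}(\mathcal D)\le C^{d}(1+t/d)^{d/2}e^{-\Gamma(d+t)/C}\le e^{-t},$$

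provided $\Gamma$ is a sufficiently large constant.

5. *Conclusion.* By Theorem 4.1 and (B.1), the estimator with $s=0$ is w.o.p. a solution whose fitted values are at most $\kappa\le c/4$ in size. Except with probability $Ce^{-t}$, it has norm at most $r_1$ and lies outside $\mathcal D$. It is then regular by item 3, and item 2 gives (B.4). □

## References

Asgari, K., Montanari, A., & Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

Berenguer-Rico, V., Johansen, S., & Nielsen, B. (2019). The analysis of marked and weighted empirical processes of estimated residuals. Discussion Paper 19-05, Department of Economics, University of Copenhagen.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Cattaneo, M. D., Jansson, M., & Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.*, 86, 1095–1122.

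El Karoui, N., Bean, D., Bickel, P. J., Lim, C., & Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, 110, 14557–14562.

He, X. & Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.*, 73, 120–135.

Jiao, X. & Nielsen, B. (2017). Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs. In *Analytical Methods in Statistics*, Springer Proc. Math. Stat. 193.

Johansen, S. & Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics*, 1, 53–70.

Johansen, S. & Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models (with discussion). *Scand. J. Stat.*, 43, 321–381.

Jurečková, J. & Sen, P. K. (1987). A second-order asymptotic distributional representation of M-estimators with discontinuous score functions. *Ann. Probab.*, 15, 814–823.

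Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., & Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, 24, 307–335.

Rudelson, M. & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015, 9594–9617.

Schulz, U., Villain, J., Brézin, E., & Orland, H. (1988). Thermal fluctuations in some random field models. *J. Stat. Phys.*, 51, 1–27.

Silva-Sánchez, D. & Lederman, R. R. (2025). An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952.

Telgarsky, M. & Vattani, A. (2010). Hartigan's method: k-means clustering without Voronoi. *Proceedings of AISTATS*, 9, 820–827.
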